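# A Randomized Derivative-Free Method with Additive Complexity for Composite Multiobjective Optimization in the Hölder Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider composite multiobjective problems with $m$ objectives and $n$ variables whose smooth parts have $\beta$-Hölder gradients. The method of Amaral, Assunção and Souza needs $\mathcal O(\epsilon^{-(\beta+1)/\beta})$ iterations, each involving all $m$ objectives. We show that this product can be replaced by a sum. When the convex parts are Lipschitz, a randomized method finds an $\epsilon$-Pareto critical point, no worse than the starting point in any objective, with an expected number $\widetilde{\mathcal O}(n\epsilon^{-(\beta+1)/\beta}+m\epsilon^{-1})$ of exact or finite-difference gradients of single objectives. A second version allows arbitrary convex parts. Its leading term is free of $n$, is also free of $m$ for $\beta<1/2$, and grows like $m^{1-1/(2\beta)}$ for $\beta>1/2$. We prove that this leading term is optimal for $\beta\ne1/2$ and that the term $m\epsilon^{-1}$ is necessary.

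## 1 Introduction

Descent methods for multiobjective optimization, such as that of Fliege and Svaiter [2], improve all objectives together and need no weights chosen in advance. They have been extended to composite objectives [3] and to Hölder continuous gradients [4]. Each of their iterations inspects every objective. This is expensive when the objectives are numerous and their gradients must be estimated from function values.

We study the problem

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=f_j+h_j,\qquad h_j=\widetilde h_j+\delta_{\mathcal C}.\tag{1}$$

Here $f_j:\mathbb R^n\to\mathbb R$ is differentiable, $\widetilde h_j:\mathbb R^n\to\mathbb R$ is convex, and $\delta_{\mathcal C}$ is the indicator of a nonempty closed convex set. Given $x^0\in\mathcal C$, the task is to

$$\text{find an $\epsilon$-Pareto critical point $x$ with }F(x)\le F(x^0).\tag{2}$$

The iterates of a descent method satisfy this inequality. Without it, one could minimize a single objective that is bounded below and ignore the others.

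The functions $h_j$ are known. Cost is measured in *calls*. A call provides, for one index $j$ and one point, the value of $f_j$ and its gradient or a finite-difference approximation. A derivative-free call takes $n+1$ values of $f_j$.

Amaral, Assunção and Souza [1, Theorems 4.2 and 4.3] proved a bound of $\mathcal O(\epsilon^{-(\beta+1)/\beta})$ iterations, and hence $\mathcal O(m\epsilon^{-(\beta+1)/\beta})$ calls, where $\beta$ is the smallest Hölder exponent of the gradients. Their output is $\epsilon$-Pareto critical under further conditions linking the parameters to the Hölder constants [1, Proposition 3.5]. The methods of Pinheiro and Grapiglia [4] and of Miyazaki, Ito and Yagishita [5] have bounds of the same order. The exponent cannot be lowered in general: for $m=1$ and $n\ge\lceil4+3/\beta\rceil$, randomized first-order methods need $\Omega(\epsilon^{-(\beta+1)/\beta})$ queries [6].

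For Lipschitz gradients, sampling of objectives was studied by Xiao, Ban and Ji [7], and Oliveira and Takahashi [8] gave an incremental method whose cost does not grow with $m$. Theorem 5.1 below shows that no bound entirely free of $m$ holds for task (2).

We show that $m$ need not multiply $\epsilon^{-(\beta+1)/\beta}$. Put

$$\mu_\beta(m)=\begin{cases}1,&\beta<1/2,\\ (1+\log m)^2,&\beta=1/2,\\ m^{1-1/(2\beta)},&\beta>1/2.\end{cases}$$

Our method has two step rules. In the table, $\widetilde{\mathcal O}$ hides logarithmic factors and our upper bounds hold in expectation.

| Result | Number of calls |
|---|---|
| [1], [4], [5] | $\mathcal O\big(m\,\epsilon^{-\frac{\beta+1}{\beta}}\big)$ |
| Rule A | $\mathcal O\big(\mu_\beta(m)\,\epsilon^{-\frac{\beta+1}{\beta}}\big)+\widetilde{\mathcal O}\big(m\,\epsilon^{-\frac{2\beta+2}{2\beta+1}}\big)$ |
| Rule B, for Lipschitz $\widetilde h_j$ | $\widetilde{\mathcal O}\big(n\,\epsilon^{-\frac{\beta+1}{\beta}}+m\,\epsilon^{-1}\big)$ |
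| Lower bound, for large $n$ | $\Omega\big(\max\{1,m^{1-\frac1{2\beta}}\}\,\epsilon^{-\frac{\beta+1}{\beta}}+m\,\epsilon^{-1}\big)$ |

Rule A covers every problem treated in [1], and its second exponent is less than $2$ for all $\beta$. With either rule, the output always satisfies (2). Unlike the algorithm of [1], ours takes a Hölder constant and exponent as input.

The method freezes exponential weights on the objectives during an epoch and samples from them, as Carmon, Jambulapati, Jin and Sidford [9] do for a maximum of convex functions. Rule A uses recursive variance reduction [10] in its nested, tree-based form [11, 12]. Rule B adapts constraint sampling and $\varepsilon$-nets [13, 14], with one sample for each time scale. The main difficulty is to control objectives that go unevaluated for many steps, with no bound on their gradients.

Section 2 collects the assumptions and a criticality test. Section 3 describes the method, and Section 4 bounds its complexity. Section 5 proves the lower bounds, and Section 6 concludes.

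## 2 Notation and Auxiliary Results

Let $\mathcal J=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. Norms are Euclidean, and vector inequalities are componentwise. We use the criticality notion of [1].

**Definition 1.** A point $x\in\mathcal C$ is *$\epsilon$-Pareto critical* if there is $\gamma\in\mathbb R^m_+$ with $\sum_j\gamma_j=1$ such that the set $\sum_j\gamma_j(\nabla f_j(x)+\partial h_j(x))$ is within distance $\epsilon$ of the origin.

**Assumption 1.** There are $H>0$ and $\beta\in(0,1]$ such that $\|\nabla f_j(x)-\nabla f_j(y)\|\le H\|x-y\|^\beta$ whenever $j\in\mathcal J$ and $\|x-y\|\le1$.

**Assumption 2.** The gap $\Delta=\sup_{x\in\mathcal C}\min_j[F_j(x^0)-F_j(x)]$ is finite.

In [1], $\nabla f_j$ has modulus of continuity $L_jt+M_jt^{\beta_j}$, and some objective is bounded below. These hypotheses imply ours, with $H=\max_j(L_j+M_j)$ and $\beta=\min_j\beta_j$.

Fix $0<\epsilon\le H$ and set

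$$\delta=\epsilon/12,\qquad r=(\delta/H)^{1/\beta},\qquad W_i=3\cdot2^{i\beta}\delta.$$

Let $g_j(x)$ be either $\nabla f_j(x)$ or its forward-difference approximation with increment $\lambda=rn^{-1/(2\beta)}$. In both cases $\|g_j(x)-\nabla f_j(x)\|\le\sqrt nH\lambda^\beta=\delta$. For $x\in\mathcal C$, define the model

$$\ell_j(z;x,s)=\langle g_j(z),s\rangle+h_j(x+s)-h_j(x).$$

Assumption 1 and the identity $Hr^\beta=\delta$ give

$$F_j(x+s)-F_j(x)\le\ell_j(x;x,s)+2\delta\|s\|\qquad\text{if }\|s\|\le r,\tag{3}$$

$$\|g_j(x)-g_j(z)\|\le W_i\qquad\text{if }i\ge0\text{ and }\|x-z\|\le2^ir\le1.\tag{4}$$

Let $s(x)$ be the least-norm solution of the convex problem

$$\min_{\|s\|\le r}\ \max_j\ell_j(x;x,s)+10\delta\|s\|.$$

We call $x$ *terminal* if $\|s(x)\|<r$. Testing this takes $m$ calls.

**Lemma 2.1.** *For all $x\in\mathcal C$ and $j\in\mathcal J$,*

$$\ell_j(x;x,s(x))\le-10\delta\|s(x)\|,\qquad F_j(x+s(x))\le F_j(x)-8\delta\|s(x)\|.$$

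*If $x$ is terminal, then $\bar x=x+s(x)$ is $\epsilon$-Pareto critical.*

*Proof.* Comparison with $s=0$ gives the first inequality, and (3) gives the second. If $x$ is terminal, the ball constraint is inactive. The optimality condition for a maximum of finite convex functions over $\mathcal C$ then provides simplex weights $\gamma$, subgradients $v_j\in\partial\widetilde h_j(\bar x)$ and a normal vector $\omega\in N_{\mathcal C}(\bar x)$ with

$$\Big\|\sum_j\gamma_j\big(g_j(x)+v_j+\omega\big)\Big\|\le10\delta.$$

Now $v_j+\omega\in\partial h_j(\bar x)$ and $\|g_j(x)-\nabla f_j(\bar x)\|\le2\delta$. The residual at $\bar x$ is therefore at most $12\delta=\epsilon$. ∎

## 3 Proposed Method

Only Rule B needs the following assumption.

**Assumption 3.** Each $\widetilde h_j$ is $G$-Lipschitz on $\mathcal C$, where $G>0$.

**Remark 3.1.** Assumption 3 holds whenever $\mathcal C$ is bounded. It also holds for the robust terms $\widetilde h_j(x)=\max_{z\in\mathcal Z_j}\langle x,z\rangle$ with compact $\mathcal Z_j$ used in [1, Section 5].

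### 3.1 The Method

Let $\alpha=2\beta$ for Rule A and $\alpha=\beta$ for Rule B. Put $\Lambda=1+\log m$ and $K=\lfloor\log_2(1/r)\rfloor$. For $1\le k\le K$, define

$$\tau_k=128\cdot2^{k(1+\alpha)}\delta r,\qquad S_k=\Lambda\tau_k,$$

and let $S_{K+1}=+\infty$. Phase $k$ begins at a point $x^k$ and uses the potential

$$\Phi_k(x)=\tau_k\log\sum_j\exp\frac{F_j(x)-F_j(x^k)}{\tau_k}\ \ge\ \max_j[F_j(x)-F_j(x^k)].$$

**Algorithm 1 (sampled descent).**

- **Step 0.** Set $x=x^0$. While $\max_j[F_j(x)-F_j(x^0)]>-S_1$, return $x+s(x)$ if $x$ is terminal, and otherwise replace $x$ by $x+s(x)$. Then set $k=1$ and $x^1=x$.
- **Step 1.** Set $y^0=x$ and call all objectives at $y^0$. Let $p$ be the probability vector with $p_j$ proportional to $\exp([F_j(y^0)-F_j(x^k)]/\tau_k)$.
- **Step 2.** For $t=0,\dots,2^k-1$, compute $s^t$ by the chosen rule and set $y^{t+1}=y^t+s^t$.
- **Step 3.** Draw $t$ uniformly from $\{0,\dots,2^k-1\}$. If $y^t$ is terminal, return $y^t+s(y^t)$.
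- **Step 4.** If $\Phi_k(y^{2^k})\le\Phi_k(x)$, set $x=y^{2^k}$. If now $\max_j[F_j(x)-F_j(x^k)]\le-S_{k+1}$, set $x^{k+1}=x$ and increase $k$ by one. Go to Step 1.

One execution of Steps 1–4 is an *epoch*. A *$b$-sample* is a random subset of $\mathcal J$ that contains each $j$ independently with probability $\pi_j=\min\{1,bp_j\}$. Its expected size is at most $\min\{m,b\}$.

**Rule A.** Let $I=\lceil(\log_2m)/(2\beta)\rceil$ and $\Sigma=\sum_{0\le i<I}2^{i(\beta-1/2)}$. Put $b_i=2^{i(\beta+1/2)}\Sigma$ for $i<I$, and $b_i=\infty$ otherwise. Set $v^0=0$. For $t\ge1$, let $2^i$ be the largest power of two dividing $t$, put $t'=t-2^i$, draw a fresh $b_i$-sample $J$, and set

$$v^t=v^{t'}+\sum_{j\in J}\frac{p_j}{\pi_j}\big(g_j(y^t)-g_j(y^{t'})\big).$$

Take as $s^t$ the least-norm solution of

$$\begin{aligned}\min_s\quad&\sum_jp_j\max\{\ell_j(y^0;y^t,s),\,-(W_k+10\delta)r\}+\langle v^t,s\rangle\\ \text{s.t.}\quad&\|s\|\le r,\qquad\ell_j(y^0;y^t,s)\le W_kr\quad(j\in\mathcal J).\end{aligned}\tag{5}$$

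**Rule B.** Let

$$Z=1+n\log(m+1)+2n\log\Big(1+\frac{8G}{\delta r}\Big),\qquad b_i=7Zk\,2^{i\beta}.$$

Set $z_k=y^0$ and $J_k=\mathcal J$. At time $t$, for each $0\le i<k$ such that $2^i$ divides $t$, reset $z_i=y^t$, draw a fresh $b_i$-sample $J_i$, and compute $g_j(z_i)$ for $j\in J_i$. Take as $s^t$ the least-norm solution of

$$\|s\|\le r,\qquad\ell_j(z_i;y^t,s)\le(W_i-10\delta)r\quad(0\le i\le k,\ j\in J_i).\tag{6}$$

If there is no solution, set $s^t=0$.

Both subproblems are convex, and $s=0$ is feasible in (5). With either rule, $\|s^t\|\le r$ and $y^t\in\mathcal C$.

### 3.2 Analysis of One Epoch

In this subsection, expectations are conditional on the history before the epoch. Let $\iota_t=0$ if $y^t$ is terminal and $\iota_t=1$ otherwise. We first show that each rule decreases the objectives on weighted average.

**Lemma 3.1.** *Under Rule A there are random numbers $d_j^t$ such that*

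$$\ell_j(y^t;y^t,s^t)\le d_j^t,\qquad|d_j^t|\le16\cdot2^{k\beta}\delta r,\qquad\mathbb E\sum_jp_jd_j^t\le(6-10\,\mathbb E\iota_t)\,\delta r.$$

*Step 2 makes at most $2^k\kappa_A$ calls in expectation, where $\kappa_A=\Sigma^2+2m^{1-1/(2\beta)}$.*

*Proof.* Let $e^t=v^t-\sum_jp_j(g_j(y^t)-g_j(y^0))$. Given the history before the draw at time $t$, the increment $e^t-e^{t'}$ has mean zero. It vanishes if $i\ge I$. Otherwise, by (4), its second moment is at most

$$\sum_{j:\,\pi_j<1}\frac{p_j^2W_i^2}{\pi_j}\le\frac{W_i^2}{b_i}.$$

The chain $t,t',(t')',\dots,0$ uses each level $i$ at most once, and its increments are orthogonal in $L^2$. Hence $\mathbb E\|e^t\|^2\le\sum_{i<I}W_i^2/b_i\le9\delta^2$.

Define

$$d_j(s)=\max\{\ell_j(y^0;y^t,s),\,-(W_k+10\delta)r\}+\langle g_j(y^t)-g_j(y^0),s\rangle,$$

and put $d_j^t=d_j(s^t)$. Then $d_j(s)\ge\ell_j(y^t;y^t,s)$. By (4) and the constraints in (5), $|d_j^t|\le(2W_k+10\delta)r\le16\cdot2^{k\beta}\delta r$.

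The objective in (5) equals $\sum_jp_jd_j(s)+\langle e^t,s\rangle$. If $\iota_t=1$, Lemma 2.1 and (4) show that $s(y^t)$ is feasible and that $d_j(s(y^t))\le-10\delta r$ for every $j$. If $\iota_t=0$, we compare with $s=0$. In both cases

$$\sum_jp_jd_j^t\le-10\delta r\,\iota_t+2r\|e^t\|.$$

Taking expectations gives the third inequality.

Level $i$ occurs $2^{k-i-1}$ times and costs two calls per sampled index. The expected cost is therefore at most

$$2^k\sum_i2^{-i}\min\{m,b_i\}\le2^k\big(\Sigma^2+2m2^{-I}\big)\le2^k\kappa_A.\qquad∎$$

**Lemma 3.2.** *Under Rule B and Assumption 3 there are random numbers $E_j^t$ such that*

$$\ell_j(y^t;y^t,s^t)\le E_j^t-10\delta r\,\iota_t,\qquad0\le E_j^t\le6\cdot2^{k\beta}\delta r,\qquad\mathbb E\sum_jp_jE_j^t\le6\delta r.$$

*Step 2 makes at most $2^k\kappa_B$ calls in expectation, where $\kappa_B=7ZK^2$.*

*Proof.* Both $y^t$ and $y^{t+1}$ are within $2^ir\le1$ of the current $z_i$. If $\iota_t=1$, then $s(y^t)$ solves (6), by Lemma 2.1 and (4). When (6) has no solution, we therefore have $\iota_t=0$, and we put $E_j^t=0$ and $V_i=\emptyset$. Otherwise put

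$$E_j^t=\big(\ell_j(y^t;y^t,s^t)+10\delta r\big)_+,\qquad V_i=\{j:\ell_j(z_i;y^t,s^t)>(W_i-9\delta)r\}.$$

The first inequality is immediate. The constraints of level $k$ and (4) give $E_j^t\le2W_kr$ and $V_k=\emptyset$.

Since $z_0=y^t$, we have $E_j^t\le4\delta r$ for $j\notin V_0$. For $j\notin V_{i+1}$, (4) gives $E_j^t\le(2W_{i+1}+\delta)r\le13\cdot2^{i\beta}\delta r$. Consider, for each $j$, the first of $V_0,\dots,V_k$ that omits it. Writing $p(V)=\sum_{j\in V}p_j$, we obtain

$$\sum_jp_jE_j^t\le4\delta r+13\delta r\sum_{i<k}2^{i\beta}p(V_i).\tag{7}$$

The path depends on $J_i$, so we bound $p(V_i)$ uniformly over all paths. Condition on the history just before $J_i$ was drawn. The set $\{y\in\mathcal C:\|y-z_i\|\le1\}$ contains a $\delta r/(4G)$-net $\mathcal N$ of size at most $(1+8G/(\delta r))^n$. For $y,y'\in\mathcal N$ and $s\in\mathbb R^n$, let

$$U(y,y',s)=\{j:\langle g_j(z_i),s\rangle+h_j(y')-h_j(y)>(W_i-9.5\,\delta)r\}.$$

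A list of $m$ affine functions on $\mathbb R^n$ has at most $\sum_{l\le n}\binom ml\le(m+1)^n$ positivity patterns. Hence there are at most $e^{Z-1}$ sets $U$, and this family does not depend on $J_i$.

A fixed $U$ is disjoint from $J_i$ with probability at most $e^{-b_ip(U)}$. The largest weight of a member disjoint from $J_i$, taken as zero if there is none, thus has expectation at most

$$\int_0^\infty\min\{1,e^{Z-1-b_ia}\}\,da=\frac Z{b_i}.$$

Suppose (6) is solvable, and choose net points $y,y'$ nearest to $y^t,y^{t+1}$. This changes $h_j(y^{t+1})-h_j(y^t)$ by at most $\delta r/2$. Therefore $U(y,y',s^t)$ contains $V_i$ and is disjoint from $J_i$. It follows that $\mathbb E\,p(V_i)\le Z/b_i$, so the right side of (7) has expectation at most $(4+13/7)\delta r\le6\delta r$.

Finally, the expected cost is at most $\sum_{i<k}2^{k-i}b_i\le2^k\cdot7Zk^2$. ∎

We can now show that an epoch either lowers the potential in expectation or has a fair chance of stopping.

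**Theorem 3.3.** *Consider an epoch of phase $k$ under either rule, and let $q$ be the probability that it stops in Step 3. Then $F_j(y^t)\le F_j(y^0)+\tau_k$ for all $j$ and $t$, and*

$$\mathbb E\min\{\Phi_k(y^0)-\Phi_k(y^{2^k}),\ \tau_k\}\ge2^k\delta r\,(1-10q).\tag{8}$$

*Proof.* By (3) and the two lemmas, one step raises an objective by at most $18\cdot2^{k\beta}\delta r$. This proves the first assertion.

Write $\rho=2^kr$ and $\tau=\tau_k$. We have $\mathbb E\sum_t\iota_t=2^k(1-q)$ and

$$\Phi_k(y^{2^k})-\Phi_k(y^0)=\tau\log\sum_jp_j\exp\frac{F_j(y^{2^k})-F_j(y^0)}{\tau}.\tag{9}$$

It suffices to bound (9) above by $-X$, where $X\le\tau$ and $\mathbb EX\ge\delta\rho(1-10q)$.

For Rule A, let $D_j=\sum_td_j^t$, so that $|D_j|\le D:=16\cdot2^{k\beta}\delta\rho$. Hoeffding's lemma gives

$$\tau\log\sum_jp_je^{D_j/\tau}\le\sum_jp_jD_j+\frac{D^2}{2\tau}=\sum_jp_jD_j+\delta\rho.$$

By (3), we may take $X=-\sum_jp_jD_j-3\delta\rho$. Then $X\le D\le\tau$ and $\mathbb EX\ge\delta\rho\,[10(1-q)-6-3]$.

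For Rule B, let $E_j=\sum_tE_j^t$, so that $0\le E_j\le\tau/16$. Since $e^u\le1+\frac76u$ on $[0,1/16]$, we have $\tau\log\sum_jp_je^{E_j/\tau}\le\frac76\sum_jp_jE_j$. By (3), we may take

$$X=10\delta r\sum_t\iota_t-2\delta\rho-\tfrac76\sum_jp_jE_j.$$

Then $X\le\tau$ and $\mathbb EX\ge\delta\rho\,[10(1-q)-2-7]$. ∎

## 4 Complexity Analysis

From now on, $C_\beta$ denotes a constant depending only on $\beta$. Put

$$N=\frac{\Delta}{\delta r}=\Delta H^{1/\beta}\Big(\frac{12}{\epsilon}\Big)^{\frac{\beta+1}{\beta}},\qquad P=1+\frac\Delta\epsilon+\Lambda^{\frac1{1+\alpha}}N^{\frac\alpha{1+\alpha}}.$$

We first count steps and epochs, and then calls.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, together with Assumption 3 if Rule B is used. Algorithm 1 stops almost surely, and its output satisfies (2). The expected total number of steps in Step 2 is at most $23N$. The expected number of epochs and iterations of Step 0 is at most $C_\beta P$.*

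*Proof.* By Lemma 2.1, every output is $\epsilon$-Pareto critical, and Step 0 increases no objective. Each nonterminal iteration of Step 0 lowers all objectives by at least $8\delta r$. Step 0 therefore has at most

$$2+\frac{\min\{S_1,\Delta\}}{8\delta r}\le2+128\min\{\Lambda,N\}\le128P$$

iterations.

If phase $k$ is reached, then $F_j(x^k)\le F_j(x^{k-1})-S_k$ for all $j$. In particular, $S_k\le\Delta$. Within the phase, $\Phi_k(x)\le\Phi_k(x^k)=\tau_k\log m$. Theorem 3.3 then gives

$$F_j(y^t)\le F_j(x^k)+\tau_k\log m+\tau_k=F_j(x^k)+S_k\le F_j(x^0).$$

Together with Lemma 2.1, this proves (2).

Fix $k$ with $S_k\le\Delta$, and let $n_k$ be the number of epochs in phase $k$. For each of them, put $Y=\min\{(\Phi_k(y^0)-\Phi_k(y^{2^k}))_+,\tau_k\}$. Every epoch of the phase begins with $\Phi_k(x)\ge-\min\{S_{k+1},\Delta\}$. In any initial sequence of epochs, we can telescope over all but the last and use $Y\le\tau_k$ for the last. This gives

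$$\sum Y\le S_k+\min\{S_{k+1},\Delta\}.$$

By (8), each epoch satisfies $1\le\mathbb E[Y]/(2^k\delta r)+10q$, conditionally on its past. The sum of the conditional stopping probabilities $q$ has expectation at most one. Hence

$$\mathbb En_k\le\frac{S_k+\min\{S_{k+1},\Delta\}}{2^k\delta r}+10.$$

We have $S_k\ge128\cdot2^k\delta r$, and $2S_k\le S_{k+1}\le8S_k$ for $k<K$. Consequently

$$\mathbb En_k\le\frac{10S_k}{2^k\delta r}=1280\,\Lambda2^{k\alpha}\quad(k<K),\qquad\mathbb En_K\le\frac{3\Delta}{2^K\delta r}\le\frac{6\Delta}\delta.$$

The numbers $S_k$ not exceeding $\Delta$ sum to at most $2\Delta$, so $\sum_k2^k\,\mathbb En_k\le23N$. Moreover, $S_k\le\Delta$ implies $2^{k(1+\alpha)}\le N/\Lambda$. Summing a geometric series gives $\sum_k\mathbb En_k\le C_\beta P$. In particular, the algorithm stops almost surely. ∎

The next theorem is our main result.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, the expected number of calls is at most*

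$$23\kappa N+C_\beta\,mP,$$

*where $\kappa=\kappa_A$ or $\kappa_B$ according to the rule. For fixed $H$, $\Delta$, $\beta$ and $G$, this is*

$$\mathcal O\Big(\mu_\beta(m)\,\epsilon^{-\frac{\beta+1}{\beta}}+m\Lambda\,\epsilon^{-\frac{2\beta+2}{2\beta+1}}\Big)\quad\text{for Rule A},$$

$$\mathcal O\Big(n\log^3(2+m/\epsilon)\,\epsilon^{-\frac{\beta+1}{\beta}}+m\Lambda\,\epsilon^{-1}\Big)\quad\text{for Rule B}.$$

*With forward differences, the number of values of the functions $f_j$ is at most $n+1$ times the number of calls.*

*Proof.* Step 0 makes $m$ calls at each point it visits, and Steps 1, 3 and 4 make at most $3m$ calls per epoch. Lemmas 3.1 and 3.2 bound the conditional expected cost of Step 2. Theorem 4.1 now gives the first bound.

The geometric sum $\Sigma$ is bounded if $\beta<1/2$, equals $\lceil\log_2m\rceil$ if $\beta=1/2$, and is at most $C_\beta m^{1/2-1/(4\beta)}$ if $\beta>1/2$. Thus $\kappa_A\le C_\beta\mu_\beta(m)$. Also $\kappa_B=\mathcal O(n\log^3(2+m/\epsilon))$. It remains to substitute $\alpha=2\beta$ or $\alpha=\beta$ in $P$. ∎

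In [1], all objectives are called at each of $\mathcal O(\epsilon^{-(\beta+1)/\beta})$ iterations. Algorithm 1 keeps this order for its expected number of steps. Under Rule B, it schedules only $\mathcal O(\Lambda\epsilon^{-1})$ complete passes through the objectives, however small $\beta$ is.

## 5 Lower Bounds

In this section a call returns the value and exact gradient of one $f_j$. A *$Q$-call method* is a randomized method that makes at most $Q$ calls and solves (2) with probability at least $1/2$ on every instance in dimension $n$ with $H=1$ and $\Delta\le1$. We use random instances with $x^0=0$, so by averaging we may fix the method's random seed. Notation introduced in each proof is local to it.

The first construction hides a path, in the tradition of Vavasis [15]. The second uses the chain technique of Carmon, Duchi, Hinder and Sidford [16] and spreads each hidden direction over the terms of a finite sum. Related lower bounds for finite sums with higher-order smoothness appear in [17].

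**Theorem 5.1.** *There are absolute constants $c,C,\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $n\ge C\log(m/\epsilon)$, every $Q$-call method has $Q\ge cm/\epsilon$. This holds even when all $\widetilde h_j$ vanish.*

*Proof.* **The instance.** Let $T$ be even, $d=n-1$, $x=(u,y)$ and $\mathcal C=[0,T]\times\mathbb R^d$. Put $c_0=0$. Draw $c_1,\dots,c_T\in\{\pm10/\sqrt d\}^d$ and $j_0,\dots,j_T\in\mathcal J$ independently and uniformly.

Let $c(u)$ be a $C^2$ curve that runs along the segment from $c_t$ to $c_{t+1}$ for $u\in[t,t+1]$ and is constant on each side of $[0,T]$. Using one fixed parametrization for all segments, its first two derivatives are bounded by absolute constants. Fix a smooth nondecreasing $\vartheta$ with $\vartheta(a)=a$ for $a\le4$ and $\vartheta(a)=5$ for $a\ge9$. With $\xi=y-c(u)$, define

$$b_t(x)=\big(\vartheta(\|\xi\|^2)-1-4(u-t)^2\big)_+^2,\qquad f_j(x)=\frac1{C_0}\Big(-\frac uT+\sum_{t:\,j_t=j}b_t(x)\Big).$$

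The function $b_t$ and its gradient vanish unless $|u-t|<1$. A large absolute constant $C_0$ therefore makes every $\nabla f_j$ 1-Lipschitz and gives $\Delta\le1$.

**Location of the solutions.** Suppose $F(x)\le F(0)=0$. Then $b_t(x)\le1$ for all $t$. Taking $t$ nearest to $u$ gives $\|\xi\|^2\le3$.

Along $e=(1,c'(u)-4\xi)$, the derivative of $\|\xi\|^2-4(u-t)^2$ is $-8\|\xi\|^2-8(u-t)$. This is negative whenever $b_t(x)>0$. Hence $\langle\nabla f_j(x),e\rangle\le-1/(C_0T)$ for every $j$.

The norm of $e$ is bounded by an absolute constant, and $e$ is a feasible direction if $u<T$. We can thus choose $T$ of order $1/\epsilon$ so that every solution of (2) has $u=T$ and $\|y-c_T\|\le\sqrt3$.

**Few indices are found.** Assume $Q\le mT/32$. A call to $f_j$ with $|u-t|<1$ is a *guess* for $t$, and it *finds* $t$ if $j=j_t$.

Condition on everything except $j_t$. Until $t$ is found, the run agrees with the run in which $b_t$ is deleted. If the latter guesses $L$ distinct indices for $t$, then the real run finds $t$ with probability $L/m$ and makes at least $L/2$ guesses for $t$ in expectation.

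Each call is a guess for at most two values of $t$. The expected number of values found is therefore at most $4Q/m\le T/8$. By Markov's inequality, with probability at least $3/4$ there is an odd $t<T$ such that neither $t$ nor $t+1$ is found.

**The end of the path stays hidden.** Fix an odd $t<T$. Form an auxiliary instance by deleting $b_t$ and $b_{t+1}$, and replacing $\vartheta(\|\xi\|^2)$ by $5$ in $b_s$ for $s\ge t+2$. The run on this instance is independent of $c_{t+1},\dots,c_T$.

By Hoeffding's inequality, except with probability $2(Q+2)Te^{-d/200}$, all its queries and its output satisfy $|\langle c_s,y\rangle|\le\|y\|$ for $s>t$, and also $|\langle c_s,c_{s+1}\rangle|\le10$ for $t<s<T$. In that case every $c(u)$ with $u\ge t+1$ has squared norm at least $45$. Its distance from each such $y$ then exceeds $3$.

If the real run also finds neither $t$ nor $t+1$, the two runs coincide by induction on the calls, and the output is not a solution. Summing over odd $t$, the success probability is at most $\frac14+(Q+2)T^2e^{-d/200}$. This is less than $\frac12$ when $C$ is large. ∎

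**Remark 5.1.** Let $n$ be a sufficiently large constant multiple of $\log(m/\epsilon)$, and let $\widetilde h_j=0$. Theorems 4.2 and 5.1 and the bound of [6] quoted in Section 1 determine the complexity of (2). Up to logarithmic factors, it is $\epsilon^{-(\beta+1)/\beta}+m\epsilon^{-1}$, for function values as well as for gradients.

The next result shows that the change of behavior at $\beta=1/2$ is a property of the problem.

**Theorem 5.2.** *There are $c,\epsilon_0>0$, depending only on $\beta$, such that for $\epsilon\le\epsilon_0$ and $n$ sufficiently large in terms of $m,\epsilon,\beta$, every $Q$-call method has*

$$Q\ge c\max\{1,m^{1-\frac1{2\beta}}\}\,\epsilon^{-\frac{\beta+1}{\beta}}.$$

*Proof.* It suffices to obtain the factor $m^{1-1/(2\beta)}$. The factor $1$ then follows from the case $m=1$ by repeating one objective.

**Hidden directions.** Let $T$ be a power of two and $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$. Draw independent Gaussian vectors $v_{tj}\in\mathbb R^d$ with mean zero and covariance $I_d/d$, and put $u_t=m^{-1/2}\sum_jv_{tj}$. Let $\mathcal E$ be the event

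$$0.9|J|\le\Big\|\sum_{j\in J}v_{tj}\Big\|^2\le1.1|J|\qquad\text{for all $t$ and all }J\subseteq\mathcal J.$$

Its probability tends to one as $d\to\infty$, and the deterministic estimates below are made on $\mathcal E$. Define

$$\sigma_t=\sqrt{1+\|x_t\|^2},\quad\xi_t=\frac{x_t}{\sigma_t},\quad a_t=\langle u_t,\xi_t\rangle,\quad a_t^j=\sqrt m\,\langle v_{tj},\xi_t\rangle,\quad z_t=\sigma_t\big(a_t-\tfrac14\big).$$

**A smooth search tree.** Fix $\theta\in(1/(1+\beta),1)$ and put $w_k=2^{\theta k}$. Let $R_0=4$ and $R_k=2R_{k-1}+6w_k$, so that $R_k\le C_\beta2^k$. Fix smooth nondecreasing functions $\chi$ and $\psi$ such that:

- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$;
- $\psi=0$ on $(-\infty,\frac1{16}]$, $\psi'=1$ on $[\frac18,2]$, $\psi'=0$ on $[3,\infty)$, and $\psi'\le1$.

Define $\Psi_I(z,a)$ for the dyadic intervals $I\subseteq\{1,\dots,T\}$, starting from $\Psi_{\{t\}}=-a_t$. If $|I|=2^k>1$, let $I^-$ and $I^+$ be its left and right halves, and let $t=\max I^-$ and $t'=\max I$. With $\chi_I=\chi(z_t/w_k)$, put

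$$\Psi_I=(1-\chi_I)\Psi_{I^-}+\chi_I(\Psi_{I^+}-R_{k-1})-w_k\psi(z_t/w_k)-w_k\psi(z_{t'}/w_k).\tag{10}$$

Let $\Psi$ correspond to the whole interval. It is affine in $a$, with nonpositive coefficients summing to $-1$. If all $|a_t|\le2$, induction gives $2-R_k\le\Psi_I\le2$. Then $\Psi_{I^+}-R_{k-1}\le\Psi_{I^-}$, so $\Psi$ is nonincreasing in every occurrence of every $z_t$.

Set $\varphi_j(x)=\Psi(z,a^j)$ and $h(x)=\frac1{20}\sum_t\sigma_t$. The average of the $\varphi_j$ is $\bar\varphi(x)=\Psi(z,a)$.

**Hölder estimate.** We have $\|\nabla z_t\|\le2$, $\|\nabla^2z_t\|\le1/\sigma_t$ and $z_t\le2\sigma_t$. The derivatives of $\chi(z_t/w_k)$ and $\psi(z_t/w_k)$ vanish unless $z_t\ge w_k/16$. Their gradients are therefore $\mathcal O(w_k^{-1})$ and their Hessians are $\mathcal O(w_k^{-2})$.

For $|I|=2^k$, the function $x\mapsto\Psi_I(z,a^j)$ is bounded in absolute value by $C_\beta\sqrt m\,2^k$. Let $G_k$ and $H_k$ be the largest supremum norm and the largest $\beta$-Hölder seminorm of the gradients of these functions. Both $G_0$ and $H_0$ are $\mathcal O(\sqrt m)$.

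Differentiating (10) gives the convex combination $(1-\chi_I)\nabla\Psi_{I^-}+\chi_I\nabla\Psi_{I^+}$ plus a remainder of norm at most $C_\beta\sqrt m\,2^k/w_k$. Summing over the levels, $G_k\le C_\beta\sqrt m\,2^k/w_k$. The remainder then has Lipschitz constant at most $C_\beta\sqrt m\,2^k/w_k^2$.

A map bounded by $M$ with Lipschitz constant $M/w$ has Hölder seminorm at most $2Mw^{-\beta}$. Applying this to $\chi_I$ and to the remainder gives

$$H_k\le H_{k-1}+C_\beta\sqrt m\,2^kw_k^{-1-\beta}.$$

Since $\theta(1+\beta)>1$, each $\nabla\varphi_j$ has Hölder seminorm at most $C_1\sqrt m$, where $C_1$ depends only on $\beta$.

**Gradient estimate.** We claim that

$$z_T\le0\quad\Longrightarrow\quad\|\nabla(\bar\varphi+h)(x)\|\ge1/240.\tag{11}$$

Descend the tree from the root, maintaining two properties of the current interval $I$ of length $2^k$: the coefficient of $\Psi_I$ in $\Psi$ is one, and $z_{\max I}<w_k/4$.

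Stop if $z_t$ or $z_{t'}$ in (10) lies in $[w_k/8,2w_k]$. The corresponding partial derivative of $\Psi$ is then at most $-1$. Otherwise $z_{t'}<w_k/8$. Pass to $I^-$ if $z_t<w_k/8$, and to $I^+$ if $z_t>2w_k$. Both properties persist because $w_k/8\le w_{k-1}/4$.

We obtain an index $t$ such that either $\partial_{z_t}\Psi\le-1$, or $\partial_{a_t}\Psi=-1$ and $z_t<1/4$. Dropping this index from the notation, the corresponding block of the gradient is

$$\Gamma=\partial_z\Psi\,\Big(u-\frac\xi4\Big)+\partial_a\Psi\,\frac{u-a\xi}\sigma+\frac\xi{20},$$

where both partial derivatives are nonpositive. In the first case,

$$\langle\Gamma,u\rangle\le-\|u\|^2+0.3\|u\|<-\tfrac12.$$

In the second case $a<1/2$, so $\langle u-\xi/4,u-\xi\rangle>0$. From $a^2\le\|u\|^2\|\xi\|^2$ and $1-\|\xi\|^2=\sigma^{-2}$, we get $\langle u-a\xi,u-\xi\rangle\ge(\|u\|^2-a)\sigma^{-2}$. Thus

$$\langle\Gamma,u-\xi\rangle\le-0.4\,\sigma^{-3}+\tfrac1{20}\big(\tfrac12-\|\xi\|^2\big)\le-\tfrac1{80},$$

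as one checks separately for $\sigma\ge2$ and $\sigma<2$. Both test vectors have norm at most $3$, which proves (11).

**The multiobjective instance.** Put $\eta=500\epsilon$ and $\rho=(C_1\eta\sqrt m)^{1/\beta}$. Add variables $\omega\in\mathbb R^m$ and define

$$f_j(x,\omega)=\eta\rho\,\varphi_j(x/\rho)+M\omega_j,\qquad\widetilde h_j(x,\omega)=\eta\rho\,h(x/\rho),\qquad\mathcal C=\Big\{\sum_j\omega_j=0\Big\}.$$

Assumption 1 holds with $H=1$. Averaging the objectives and using $h\ge h(0)$ gives $\Delta\le C_\beta\eta\rho T$. Choose the largest power of two $T$ for which this bound is at most one. If no $T\ge2$ qualifies, the claimed bound is $\mathcal O(m)$ and follows from Theorem 5.1. Otherwise $T$ is of order $m^{-1/(2\beta)}\epsilon^{-(\beta+1)/\beta}$.

At an $\epsilon$-Pareto critical point, the $\omega$-block forces $\|\gamma-\mathbf 1/m\|\le\epsilon/M$. The gradients $\nabla\varphi_j$ are bounded in terms of $m$, $T$ and $\beta$. For large $M$, the $x$-block therefore gives $\eta\|\nabla(\bar\varphi+h)(x/\rho)\|\le2\epsilon$. By (11), $z_T>0$ at $x/\rho$.

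**Counting calls.** We work in the rescaled variable. Let $q=\lceil m/100\rceil$ and suppose $Q<Tq$. Divide the queries, followed by the output, into consecutive stages of $q$ points.

Consider a simulated run in which the calls of stage $t$ are answered with $z_s$ replaced by $0$ for all $s\ge t$. By (10), this removes every $a_s^j$ with $s>t$. The answer for index $j$ thus depends only on $v_{tj}$ and on the vectors of earlier blocks.

Each point of stage $t$ is consequently determined by the earlier blocks and by at most $q-1<m/100$ adaptively selected vectors of block $t$. Given these, the other vectors are still independent Gaussians.

For $s\ge t$, split $u_s$ into its revealed and unrevealed parts. On $\mathcal E$, the first has norm at most $1/8$. The inner product of the second with $x_s$ exceeds $\|x_s\|/8$ with conditional probability at most $e^{-d/128}$. Hence, with probability tending to one as $d\to\infty$, every point of every stage $t$ has $z_s<0$ for all $s\ge t$.

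On this event the simulated and true answers agree, so the runs coincide. The output has $z_T<0$ and is not $\epsilon$-Pareto critical. Since $\mathbb P(\mathcal E)\to1$, a $Q$-call method must have $Q\ge Tq\ge Tm/100$. Other large dimensions are covered by adding unused variables. ∎

## 6 Conclusions

The product $m\epsilon^{-(\beta+1)/\beta}$ in the evaluation bound of [1] is not intrinsic to task (2). For Lipschitz convex parts, it can be replaced by $\widetilde{\mathcal O}(n\epsilon^{-(\beta+1)/\beta}+m\epsilon^{-1})$, which is optimal up to logarithmic factors in logarithmic dimension. In unrestricted dimension and for small $\epsilon$, the optimal factor in front of $\epsilon^{-(\beta+1)/\beta}$ gradient calls is of order $1$ for $\beta<1/2$ and $m^{1-1/(2\beta)}$ for $\beta>1/2$.

These results count evaluations of the $f_j$. The subproblems still involve all the $h_j$, and we have not tested the method numerically. We leave open the factor $\log^2m$ at $\beta=1/2$, the optimal second term in unrestricted dimension, the exact dependence on $n$ for function values, and adaptation to unknown $H$ and $\beta$.
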